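\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\p}[1]{\widetilde{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1, #2\rangle}
\newcommand{\ov}{|\inner{\p{u}_i}{u_j}|}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{question}{Problem}
\newtheorem*{previewA}{Theorem~\ref{thm:residual}}
\newtheorem*{previewB}{Theorem~\ref{thm:main}}
\newtheorem*{previewC}{Theorem~\ref{thm:ball}}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Why are the eigenvectors of the sample and actual\\ covariance matrices close? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
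\maketitle

\begin{abstract}
Why is an eigenvector of the sample covariance nearly orthogonal to those eigenvectors of the actual covariance whose eigenvalues lie far from its own?
Loukas quantified this effect in 2017, starting from an expansion of the perturbed eigenvector.
We show that his theorem is Chebyshev's inequality for a single average of independent vectors.
The proof takes a few lines, needs no lemma and gives the original constant, which we show to be optimal for every sample size.
The same average yields stronger forms of his bounds for weighted sums and for distributions supported in a ball.
\end{abstract}

\section{Introduction}

Principal component analysis replaces the eigenvectors $u_j$ of a covariance matrix $C$ by the eigenvectors $\p{u}_i$ of an estimate $\p{C}$ built from $m$ samples. One can control the error through the norm of $\p{C}-C$~\cite{vershynin,yu}, but this charges each direction for the noise in all the others. Loukas~\cite{loukas} obtained a bound that treats each direction separately. Under a condition on the position of the sample eigenvalue $\p{\lambda}_i$, he showed that $\ov \geq t$ has probability at most
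\begin{align}
  \frac{1}{m}\Big(\frac{2k_j}{t\,|\lambda_i-\lambda_j|}\Big)^2,
  \label{eq:bound}
\end{align}
where $k_j$ depends on the fourth moments in the direction $u_j$. His analysis has since been used to study the stability of covariance neural networks~\cite{sihag}.

The proof in~\cite{loukas} expands $\p{u}_i-u_i$ in the eigenbasis of $C$. This couples all the inner products $\inner{\p{u}_i}{u_\ell}$, and they are separated again by the Cauchy--Schwarz inequality and a second lemma. A case analysis then removes the random denominator, and a double sum over the samples evaluates $\EE[u_j^*\p{C}^2u_j]$.

We never perturb an eigenvector. Instead we look at the \emph{residual} $R_j=\p{C}u_j-\lambda_ju_j$ in two ways:
\begin{align}
  \p{u}_i^*R_j=(\p{\lambda}_i-\lambda_j)\,\p{u}_i^*u_j
  \qquad\text{and}\qquad
  R_j=\frac1m\sum_{p=1}^m\big(x_px_p^*u_j-\EE[xx^*u_j]\big).
  \label{eq:two}
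\end{align}
The first equality says that a large inner product forces a long residual. The second says that a long residual is unlikely. Together they give~\eqref{eq:bound}, with no coupled system, no case analysis and no computation of $\p{C}^2$.

Neither equality is new. Reading a residual in an eigenbasis is the classical route to error bounds for Hermitian eigenproblems~\cite{parlett}, and it is the simplest instance of the argument behind the $\sin\Theta$ theorem~\cite{davis}. The closest statistical work is that of Rei\ss{} and Wahl~\cite{reiss}, which predates~\cite{loukas}. They use a projector form of the first equality, together with events on which an eigenvalue moves by less than half a gap, to bound the reconstruction error of PCA for sub-gaussian data. What we add is the observation that~\eqref{eq:two} alone proves Loukas's theorem, and an example showing that this proof loses nothing. The only earlier proof of the theorem itself that we know of is the original one.

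\section{Problem statement and main results}

Let $x\in\mathbb{C}^n$ have mean zero and covariance $C=\EE[xx^*]$. Given independent copies $x_1,\dots,x_m$ of $x$, put
\begin{align*}
  \p{C}=\frac1m\sum_{p=1}^m x_px_p^*.
\end{align*}
Let $(u_j)$ and $(\p{u}_i)$ be orthonormal eigenbases of $C$ and $\p{C}$, the latter chosen measurably, with eigenvalues $\lambda_j$ and $\p{\lambda}_i$ in non-increasing order. Norms of vectors are Euclidean. We write
\begin{align*}
  \Delta_{ij}=|\lambda_i-\lambda_j|,\qquad
  k_j^2=\EE\norm{xx^*u_j}^2-\lambda_j^2,\qquad
  A_{ij}=\big\{\,|\p{\lambda}_i-\lambda_i|<|\p{\lambda}_i-\lambda_j|\,\big\}.
\end{align*}
A bound in terms of $k_j$ is void when $k_j=\infty$, so we take $k_j$ to be finite wherever it occurs. The event $A_{ij}$ is the sign condition of~\cite{loukas}: it puts $\p{\lambda}_i$ on the same side of $(\lambda_i+\lambda_j)/2$ as $\lambda_i$. We use it only through its consequence $|\p{\lambda}_i-\lambda_j|\geq\Delta_{ij}/2$.

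\begin{question}
How likely is it that $A_{ij}$ holds and yet $\ov\geq t$?
\end{question}

Two points in the formulation of~\cite{loukas} need care. (We cite the arXiv version of February 2017 throughout.)

First, $A_{ij}$ is assumed there to hold almost surely. We intersect with $A_{ij}$ instead, which contains that case and needs no assumption. The bound becomes false if one conditions on $A_{ij}$ or omits it (Examples~\ref{ex:sharp} and~\ref{ex:drop}).

Second, the proofs in~\cite{loukas} concern the matrix $\p{C}$ above, although the definition given there is $\widehat{C}=\p{C}-\bar{x}\bar{x}^*$, with $\bar{x}$ the sample mean. For $\widehat{C}$ the bound~\eqref{eq:bound} is false (Example~\ref{ex:center}). Corollary~\ref{cor:center} restores it at the price of a term of order $m^{-2}$.

\subsection{Perturbation arguments}

The deterministic inequality~\cite[Theorem~3.2]{loukas} bounds each term of the following sum. The same bound holds for the whole sum.

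\begin{previewA}
For any Hermitian $C$ and $\p{C}$ and any $j$,
\begin{align*}
  \frac14\sum_{i}\one_{A_{ij}}\,\Delta_{ij}^2\,\ov^2
  \;\leq\;\sum_{i}(\p{\lambda}_i-\lambda_j)^2\,\ov^2
  \;=\;\norm{(\p{C}-C)u_j}^2.
\end{align*}
\end{previewA}

\subsection{Spectral concentration}

The main theorem is~\cite[Theorem~4.1]{loukas}. Its proof, in Section~\ref{sec:angles}, relies on no other result in this paper.

\begin{previewB}
If $\lambda_i\neq\lambda_j$ and $t>0$, then
\begin{align*}
  \PP\big(A_{ij},\ \ov\geq t\big)\leq\frac1m\Big(\frac{2k_j}{t\,\Delta_{ij}}\Big)^2.
\end{align*}
\end{previewB}

For bounded data, an exponential moment of $R_j$ takes the place of the second moment. Let
\begin{align*}
  K=\norm{x}_{\Psi_2}=\sup_{\norm{y}=1}\ \sup_{\alpha\geq1}\ \alpha^{-1/2}\big(\EE|x^*y|^\alpha\big)^{1/\alpha}.
\end{align*}

\begin{previewC}
If $\norm{x}\leq r$ almost surely, $\lambda_i\neq\lambda_j$ and $t>0$, then
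\begin{align*}
  \PP\big(A_{ij},\ \ov\geq t\big)\leq 2\exp\Big(-\frac{m\,t^2\Delta_{ij}^2}{128\,r^2K^2}\Big).
\end{align*}
The same holds for the eigenpairs of $\widehat{C}$, with $512$ in place of $128$.
\end{previewC}

This decays in $m$ for every $t>0$, whereas~\cite[Theorem~4.3]{loukas} is valid only for $t$ above a threshold that does not shrink with $m$. We recover that result in Corollary~\ref{cor:phi}.

\section{Perturbation arguments}

In this section $C$ and $\p{C}$ are arbitrary Hermitian matrices, and $A_{ij}$ is a deterministic condition.

\begin{theorem}\label{thm:residual}
For any Hermitian $C$ and $\p{C}$ and any $j$,
\begin{align*}
  \frac14\sum_{i}\one_{A_{ij}}\,\Delta_{ij}^2\,\ov^2
  \;\leq\;\sum_{i}(\p{\lambda}_i-\lambda_j)^2\,\ov^2
  \;=\;\norm{(\p{C}-C)u_j}^2.
\end{align*}
\end{theorem}
\begin{proof}
The inequality holds term by term. The equality holds because, in the orthonormal basis $(\p{u}_i)$, the vector $(\p{C}-C)u_j=\p{C}u_j-\lambda_ju_j=R_j$ has coordinates $(\p{\lambda}_i-\lambda_j)\,\p{u}_i^*u_j$.
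\end{proof}

\section{Spectral concentration}

\subsection{Distributions with finite second moment}

\subsubsection{Concentration of eigenvector angles}
\label{sec:angles}

\begin{theorem}[Loukas]\label{thm:main}
If $\lambda_i\neq\lambda_j$ and $t>0$, then
\begin{align*}
  \PP\big(A_{ij},\ \ov\geq t\big)\leq\frac1m\Big(\frac{2k_j}{t\,\Delta_{ij}}\Big)^2.
\end{align*}
\end{theorem}
\begin{proof}
The vector $R_j=\p{C}u_j-\lambda_ju_j$ is the average of the $m$ independent vectors $x_px_p^*u_j-\lambda_ju_j$, each with mean zero and mean squared norm $k_j^2$. Hence $\EE\norm{R_j}^2=k_j^2/m$. Since $\p{u}_i^*\p{C}=\p{\lambda}_i\p{u}_i^*$, on the event in question we have
\begin{align}
  \norm{R_j}\;\geq\;|\p{u}_i^*R_j|\;=\;|\p{\lambda}_i-\lambda_j|\,\ov\;\geq\;t\,\Delta_{ij}/2.
  \label{eq:key}
\end{align}
By Markov's inequality for $\norm{R_j}^2$, this has probability at most $(k_j^2/m)/(t\Delta_{ij}/2)^2$.
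\end{proof}

This completes the proof of the main theorem. The remainder of the paper treats its companion results and its sharpness. The first corollary improves~\cite[Corollary~4.1]{loukas}, which has a sum over $i$ where we have a maximum.

\begin{corollary}\label{cor:weights}
Let $w_{ij}\geq0$ vanish whenever $\lambda_i=\lambda_j$, and read $0/0$ as $0$. For every $t>0$,
\begin{align*}
  \PP\Big(\sum_{i,j}w_{ij}\,\one_{A_{ij}}\,\ov^2>t\Big)
  \leq\frac{4}{m\,t}\sum_j k_j^2\,\max_i\frac{w_{ij}}{\Delta_{ij}^2}.
\end{align*}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:residual}, the double sum is at most $4\sum_j\norm{R_j}^2\max_i(w_{ij}/\Delta_{ij}^2)$. Apply Markov's inequality.
\end{proof}

\begin{corollary}\label{cor:center}
Theorem~\ref{thm:main} and Corollary~\ref{cor:weights} hold for the eigenpairs of $\widehat{C}$, with $k_j^2+3\lambda_j\tr(C)/m$ in place of $k_j^2$.
\end{corollary}
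\begin{proof}
Only the second moment of the residual changes. Expanding $\bar{x}\bar{x}^*$ gives the Hoeffding decomposition~\cite{hoeffding}
\begin{align*}
  \widehat{C}u_j-\lambda_ju_j=\frac{m-1}{m}R_j-\frac{\lambda_j}{m}u_j-\frac1{m^2}\sum_{p<q}W_{pq},
  \qquad W_{pq}=(x_px_q^*+x_qx_p^*)u_j.
\end{align*}
Here $\EE R_j=0$, and $W_{pq}$ averages to zero over either one of $x_p$ and $x_q$, so the terms are pairwise orthogonal in $L^2$. For $p\neq q$ we have $\EE\norm{x_px_q^*u_j}^2=\lambda_j\tr(C)$, and thus $\EE\norm{W_{pq}}^2\leq4\lambda_j\tr(C)$. The second moment is therefore at most $k_j^2/m+(\lambda_j^2+2\lambda_j\tr(C))/m^2$. Finally, $\lambda_j\leq\tr(C)$.
\end{proof}

\subsubsection{Eigenvalue concentration}

\begin{corollary}\label{cor:eigenvalue}
For every $j$ and $s>0$, we have $\PP\big(\min_i|\p{\lambda}_i-\lambda_j|\geq s\big)\leq k_j^2/(ms^2)$.
\end{corollary}
\begin{proof}
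As $\sum_i\ov^2=1$, the equality in Theorem~\ref{thm:residual} gives $\min_i|\p{\lambda}_i-\lambda_j|\leq\norm{R_j}$. Apply Markov's inequality to $\norm{R_j}^2$.
\end{proof}

In~\cite[Theorem~4.2]{loukas} this bound is asserted for $|\p{\lambda}_j-\lambda_j|$. However, a short residual only guarantees that \emph{some} eigenvalue is near $\lambda_j$, and Example~\ref{ex:drop} shows that the minimum cannot be removed.

\subsubsection{The influence of the distribution}

Three distributions on $\mathbb{R}^2$ show that the constant in Theorem~\ref{thm:main} is optimal and that the theorem has to be read as we have stated it. In each of them $m$ is fixed and all signs are independent and fair. The matrix $C$ is diagonal, with $u_1=e_1$ and $u_2=e_2$.

\begin{example}[The constant is optimal]\label{ex:sharp}
Fix $t\in(0,1]$ and let $\varepsilon\to0$. Take
\begin{align*}
  x=\begin{cases}
    \sqrt{m}\,(\pm\sqrt{1-t^2},\,\pm t)&\text{with probability }\varepsilon,\\
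    (\pm b,\,0)&\text{with probability }\varepsilon^2,\\
    0&\text{otherwise,}
  \end{cases}
\end{align*}
with $b$ chosen so that $\tr(C)=2-\varepsilon$. Then $\lambda_2=m\varepsilon t^2$, $\Delta_{12}\to2$ and $k_2^2=m^2\varepsilon t^2-\lambda_2^2$. For $(i,j)=(1,2)$, the bound~\eqref{eq:bound} is therefore $(1+o(1))\,m\varepsilon$.

With probability $m\varepsilon(1-\varepsilon-\varepsilon^2)^{m-1}$, one sample is of the first kind and the others vanish. In that case $\p{\lambda}_1=1>(\lambda_1+\lambda_2)/2$ and $|\inner{\p{u}_1}{u_2}|=t$. So the ratio of the two sides in Theorem~\ref{thm:main} tends to $1$.

Moreover, $A_{12}$ requires a non-zero sample, so $\PP(A_{12})\leq m(\varepsilon+\varepsilon^2)$. The probability of $|\inner{\p{u}_1}{u_2}|\geq t$ \emph{conditional} on $A_{12}$ thus tends to $1$, while~\eqref{eq:bound} tends to $0$.
\end{example}

\begin{example}[The event $A_{ij}$ is needed]\label{ex:drop}
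Let $x=(\pm\sqrt{2/\varepsilon},0)$ with probability $\varepsilon$, and $x=(0,\pm1)$ otherwise. Then $\lambda_1=2$, $\lambda_2=1-\varepsilon$ and $k_2^2=\varepsilon(1-\varepsilon)$, which tends to $0$ with $\varepsilon$. Yet with probability $(1-\varepsilon)^m\to1$ we have $\p{C}=e_2e_2^*$, so that $|\inner{\p{u}_1}{u_2}|=1$ and $|\p{\lambda}_2-\lambda_2|=\lambda_2$.
\end{example}

\begin{example}[Subtracting the sample mean has a cost]\label{ex:center}
Let $m\geq2$ and $x=(\pm1,\pm\varepsilon)$, with $0<\varepsilon<1$. Then $\lambda_1=1$ and $\lambda_2=k_1^2=\varepsilon^2$. The second eigenvalue of $\widehat{C}$ is at most $e_2^*\widehat{C}e_2\leq\lambda_2$, so $A_{21}$ always holds for $\widehat{C}$. With probability $2^{1-m}(1-2^{1-m})$, the first coordinates of the samples all agree and the second coordinates do not. Then $\widehat{C}$ is a positive multiple of $e_2e_2^*$, and its second eigenvector is parallel to $u_1$. This probability does not depend on $\varepsilon$, while~\eqref{eq:bound} with $(i,j)=(2,1)$ tends to $0$ with $\varepsilon$.
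\end{example}

\subsection{Distributions supported in a Euclidean ball}

Inequality~\eqref{eq:key} turns any tail bound for $R_j$ into a tail bound for the inner product. Here we use the one in Lemma~\ref{lem:tail} below.

\begin{theorem}\label{thm:ball}
If $\norm{x}\leq r$ almost surely, $\lambda_i\neq\lambda_j$ and $t>0$, then
\begin{align*}
  \PP\big(A_{ij},\ \ov\geq t\big)\leq 2\exp\Big(-\frac{m\,t^2\Delta_{ij}^2}{128\,r^2K^2}\Big).
\end{align*}
The same holds for the eigenpairs of $\widehat{C}$, with $512$ in place of $128$.
\end{theorem}
\begin{proof}
The vector $Z=xx^*u_j$ satisfies $\norm{Z}\leq r|x^*u_j|$, so Lemma~\ref{lem:tail} applies with $\sigma=rK$, and $\bar{Z}-\EE Z=R_j$. Take $s=t\Delta_{ij}/2$ and use~\eqref{eq:key}.

For $\widehat{C}$, let $Z=(xx^*u_j,\ r\,x^*u_j)\in\mathbb{C}^{n+1}$ and $\sigma=\sqrt2\,rK$. Then
$\norm{\widehat{C}u_j-\lambda_ju_j}\leq\norm{R_j}+r|\bar{x}^*u_j|\leq\sqrt2\,\norm{\bar{Z}-\EE Z}$.
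Take $s=t\Delta_{ij}/(2\sqrt2)$ and use~\eqref{eq:key} for $\widehat{C}$.
\end{proof}

The lemma is of a known type; compare~\cite{maurer}. The method of bounding the hyperbolic cosine of the norm is due to Pinelis and Sakhanenko~\cite{sakhanenko,pinelis}. We include a proof to keep the paper self-contained.

\begin{lemma}\label{lem:tail}
Let $\bar{Z}$ be the average of independent copies $Z_1,\dots,Z_m$ of a random vector $Z\in\mathbb{C}^d$. Suppose that $\sigma>0$ and $\EE\norm{Z}^{2\ell}\leq(2\ell\sigma^2)^{\ell}$ for all integers $\ell\geq1$. Then, for every $s>0$,
\begin{align*}
  \PP\big(\norm{\bar{Z}-\EE Z}\geq s\big)\leq2\exp\big(-ms^2/(32\sigma^2)\big).
\end{align*}
\end{lemma}
\begin{proof}
The function $v\mapsto\cosh\sqrt{v}$ is convex on $[0,\infty)$, because its power series has non-negative coefficients. For vectors $a$ and $y$, the two numbers $\norm{a\pm y}^2$ lie between the two numbers $(\norm{a}\pm\norm{y})^2$ and have the same sum. Hence
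\begin{align}
  \tfrac12\sum_{\pm}\cosh\norm{a\pm y}\leq\tfrac12\sum_{\pm}\cosh(\norm{a}\pm\norm{y})=\cosh\norm{a}\,\cosh\norm{y}.
  \label{eq:cosh}
\end{align}
Let $Z_1',\dots,Z_m'$ be further independent copies of $Z$, and let $\theta>0$. We use Jensen's inequality, then~\eqref{eq:cosh} once for each of the symmetric vectors $\theta(Z_p-Z_p')$, and then the convexity of $\cosh\norm{\cdot}$:
\begin{align*}
  \EE\cosh\big(\theta m\norm{\bar{Z}-\EE Z}\big)
  &\leq\EE\cosh\Big(\theta\,\Big\lVert\sum_p(Z_p-Z_p')\Big\rVert\Big)\\
  &\leq\big(\EE\cosh(\theta\norm{Z_1-Z_1'})\big)^m
  \leq\big(\EE\cosh(2\theta\norm{Z})\big)^m.
\end{align*}
Since $(2\ell)!\geq\ell!\,\ell^\ell$, the moment assumption gives $\EE\cosh(2\theta\norm{Z})\leq\sum_{\ell\geq0}(8\theta^2\sigma^2)^\ell/\ell!=\exp(8\theta^2\sigma^2)$. By Markov's inequality, the probability is at most $2\exp(8m\theta^2\sigma^2-\theta ms)$. Choose $\theta=s/(16\sigma^2)$.
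\end{proof}

\begin{corollary}[{\cite[Theorem~4.3]{loukas}}]\label{cor:phi}
In the setting of Theorem~\ref{thm:ball}, let $0<\lambda_j<r^2$ and suppose that
$\Phi_{ij}(t)=\frac{t\Delta_{ij}-2\lambda_j}{2(r^2/\lambda_j-1)^{1/2}}-2K$
is non-negative. Then
\begin{align*}
  \PP\big(A_{ij},\ \ov\geq t\big)\leq\exp\Big(1-\frac{c\,m\,\Phi_{ij}(t)^2}{\lambda_jK^2}\Big),
\end{align*}
with $c=1/64$ for $\p{C}$ and $c=1/256$ for $\widehat{C}$.
\end{corollary}
\begin{proof}
The event is empty unless $t\leq1$. In that case $\Phi_{ij}(t)\geq0$ gives $2\lambda_j\leq t\Delta_{ij}\leq\lambda_1\leq r^2$, and so
\begin{align*}
  \frac{\Phi_{ij}(t)^2}{\lambda_j}\leq\frac{t^2\Delta_{ij}^2}{4(r^2-\lambda_j)}\leq\frac{t^2\Delta_{ij}^2}{2r^2}.
\end{align*}
Insert this into Theorem~\ref{thm:ball}.
\end{proof}

The hypothesis $\Phi_{ij}(t)\geq0$ is not stated in~\cite{loukas}, but the proof there uses it, and it cannot be omitted. Indeed, fix $\varepsilon$ in Example~\ref{ex:sharp} and multiply $x$ by $\eta\to0$. The probability is positive and does not change, whereas $\Phi_{12}(t)^2/(\lambda_2K^2)$ grows like $\eta^{-2}$.

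\section{Principal component estimation}

Let $I$ and $J$ be non-empty index sets with $\lambda_i\neq\lambda_j$ for all $i\in I$ and $j\in J$, and let $A$ be the intersection of the corresponding events $A_{ij}$. Corollary~\ref{cor:weights}, with $w$ the indicator of $I\times J$, gives
\begin{align*}
  \PP\Big(A,\ \sum_{i\in I}\sum_{j\in J}\ov^2>t\Big)\leq\frac{4}{m\,t}\sum_{j\in J}\frac{k_j^2}{\min_{i\in I}\Delta_{ij}^2}.
\end{align*}
For $I=\{i\}$ and $J=\{j:|j-i|>\ell\}$, this is the localization estimate of~\cite[Section~5]{loukas}. For a block of principal components, each $j$ contributes only through the nearest eigenvalue in the block, as in the sub-gaussian bounds of~\cite{reiss}.

The events $A_{ij}$ disappear if the sample components are selected by eigenvalue instead of by index. For every $s>0$, the equality in Theorem~\ref{thm:residual} and $\EE\norm{R_j}^2=k_j^2/m$ give
\begin{align*}
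  \EE\sum_{i\,:\,|\p{\lambda}_i-\lambda_j|\geq s}\ov^2\leq\frac{k_j^2}{m\,s^2}.
\end{align*}
Thus $u_j$ lies mostly in the span of the sample eigenvectors whose eigenvalues are within $O(k_j/\sqrt{m})$ of $\lambda_j$.

\section{Conclusions}

Loukas's theorem follows from two facts about the residual $\p{C}u_j-\lambda_ju_j$. Its coordinates in the sample eigenbasis are the inner products of interest multiplied by eigenvalue distances, and it is an average of independent centered vectors.

By Example~\ref{ex:sharp}, no longer argument can improve the constant in Theorem~\ref{thm:main} without further assumptions. By Example~\ref{ex:drop}, the event $A_{ij}$ cannot be removed on the basis of $k_j$ and $\Delta_{ij}$ alone. Removing it requires information about the other directions, such as the eigenvalue concentration inequalities of~\cite{reiss}.

\end{document}
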